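\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bM}{\mathbf M}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bA}{\mathbf A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\toP}{\stackrel{\Prob}{\to}}

\begin{document}

\title{On the Poisson--GOE transition in large wavelet random matrices\\ based on mixed-Gaussian fractional measurements}
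\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $p$ independent fractional Brownian motions with i.i.d.\ Hurst exponents in a compact subset of $(0,1)$, observed through an invertible matrix $\bP$ with condition number $\kappa$. We study the wavelet random matrix formed from $N\ge p$ coefficients at a scale of order $a$, where $p,a\to\infty$. Our results describe its log-eigenvalues at the level of their spacing, on average over the spectrum. If $p\gg\sqrt N\log(a\kappa)$, the ratios of consecutive gaps follow the law of the Gaussian orthogonal ensemble (GOE), whatever the Hurst distribution. Suppose next that this distribution has a bounded, a.e.\ continuous density, that $p/N$ stays away from 1, and that the singular values of $\bP$ are $a^{o(1)}$. Then the histogram of the rescaled log-eigenvalues converges in $L^1$ to the Hurst density at every vanishing bandwidth much larger than $1/p$. If, moreover, $\bP$ is orthogonal, a phase transition occurs at $p\asymp\sqrt N\log a$. Below this order, the gaps are those of a Poisson process and most eigenvectors isolate a single source. Above it, the gaps are those of the GOE and most eigenvectors spread over many sources.
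\end{abstract}

\section{Introduction}

Let $Y$ be a $p$-variate process with sample size $n$, and let $D(a2^j,k)\in\R^p$ be its wavelet coefficient at scale $a2^j$ and shift $k$. The associated \emph{wavelet random matrix} is
\begin{equation}\label{e:W}
\bW_n=\frac1N\sum_{k=1}^N D(a2^j,k)D(a2^j,k)^*,\qquad N=\frac{n}{a2^j}.
\end{equation}
Abry et al.\ (2024) study this matrix when $Y=\bP X$, where the entries of $X$ are independent fractional Brownian motions (fBms) whose Hurst exponents are sampled from a distribution $\pi$. They show that the empirical distribution of the rescaled log-eigenvalues
\begin{equation}\label{e:y}
y_k=\frac{\log\lambda_k(\bW_n)}{2\log a}-\frac12,\qquad y_1\le\dots\le y_p,
\end{equation}
converges to $\pi$ as $n,p,a\to\infty$. Their main conditions are that $\pi$ has finite support, that the singular values of $\bP$ are $a^{o(1)}$, and that $p=o(\sqrt N)$. In this paper, we describe the spectrum on the scale of a single spacing. The relevant parameter turns out to be
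\begin{equation}\label{e:theta}
\theta_n=\frac{p}{\sqrt N\,\log a}.
\end{equation}

Abry et al.\ (2024) interpret their theorem as a contest between the usual repulsion of eigenvalues and ``forces'' due to scaling. They ask how universal the outcome is, what happens in higher dimensions, and how the bulk of the spectrum fluctuates. A global limit cannot tell whether repulsion survives the scaling limit. Even for orthogonal $\bP$, the underlying bounds only place $y_k$ within $O_\Prob(1/\log a)$ of the $k$-th smallest Hurst exponent. When $\pi$ has a density, such an interval contains about $p/\log a$ eigenvalues.

We prove three results. In all of them, $p\le N$ and $\pi$ has compact support in $(0,1)$. Time may be continuous or discrete, and gap statistics are averaged over the spectrum.

\begin{itemize}
\item[$(i)$] \emph{Local law} (Theorem \ref{t:local}). Suppose that $\pi$ has a bounded, a.e.\ continuous density $\rho$, that $\limsup p/N<1$, and that the singular values of $\bP$ are $a^{o(1)}$. Then the histogram of the $y_k$ converges to $\rho$ in $L^1$ for any vanishing bandwidth much larger than the mean spacing $1/p$.

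\item[$(ii)$] \emph{Universality} (Theorem \ref{t:GOE}). Suppose that $p\gg\sqrt N\log(a\kappa(\bP))$, where $\kappa$ is the condition number. Then the gap ratios are those of the Gaussian orthogonal ensemble (GOE), with no further condition on $\pi$ or $\bP$. Under the assumptions of $(i)$, the gaps themselves converge after multiplication by $p\rho$.

\item[$(iii)$] \emph{Phase transition} (Theorem \ref{t:Poisson}). Under the assumptions of $(i)$, let $\bP$ be orthogonal, so that the condition in $(ii)$ reads $\theta_n\to\infty$. If instead $\theta_n\to0$, the gaps are those of a Poisson process. Moreover, the eigenvectors localize on single sources if and only if $\theta_n\to0$, and they delocalize if and only if $\theta_n\to\infty$.
\end{itemize}

Thus the restriction $p=o(\sqrt N)$, which enters the global law only through a technical estimate, lies a factor $\log a$ away from an actual phase boundary.

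Earlier work on large wavelet random matrices treats finitely many outlying eigenvalues (Abry et al.\ (2021)) or the global distribution (Abry et al.\ (2024, 2025)). We know of no previous result on their local statistics. The closest analogue of our transition occurs in the model of Rosenzweig and Porter (1960), a diagonal matrix plus a small GOE matrix. For that model, the GOE phase is due to Landon and Yau (2017) and Landon et al.\ (2019), and the Poisson phase to von Soosten and Warzel (2018). In these works the coupling stays a power of the dimension away from the threshold. See also von Soosten and Warzel (2019) and Cipolloni et al.\ (2026).

Bulk universality is known for sample covariance matrices (Tao and Vu (2012), Pillai and Yin (2014)) and for matrices with correlated entries (Erd\H{o}s et al.\ (2019)). Bourgade and Huang (2026) give a route to it through loop equations. These arguments start from a precise local law for the resolvent. In our setting, the sources have amplitudes that differ by powers of $a$, each has its own temporal covariance, and they are mixed by an arbitrary matrix. In the generality of $(ii)$, the spectrum need not even have a limiting density.

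We therefore argue differently. For $(ii)$, a symmetry argument shows that a typical window of eigenvalues is, conditionally, a log-gas in a convex potential. We then prove universality uniformly over all convex potentials. Conditioning on the particles outside a window comes from Bourgade et al.\ (2014). The combination of free energy and convexity is inspired by Lebl\'e and Serfaty (2017) and Erbar et al.\ (2021), and the concentration step follows Maurey (1991). For $(i)$ and $(iii)$, we regard the Hurst exponents as a random potential and adapt the spectral averaging idea of Wegner (1981); cf.\ Minami (1996).

Section \ref{s:prelim} contains the framework. The main results are stated and proved in Section \ref{s:main}, and Section \ref{s:conclusion} lists open problems. The auxiliary results are established in the Appendices.

\section{Preliminaries and assumptions}\label{s:prelim}

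\subsection{Notation}

The singular values of a $p\times N$ matrix, $p\le N$, are $\sigma_1\le\dots\le\sigma_p$, and $\kappa=\sigma_p/\sigma_1$. We write $^*$ for transposition, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The covariance of a random matrix is that of the vector of its entries. The constants $c,C>0$ do not depend on $n$. A \emph{typical index} is chosen uniformly, independently of everything else.

We use two classical facts about the unit-intensity $\mathrm{Sine}_1$ point process (Mehta (2004), Valk\'o and Vir\'ag (2009)). It is the limit in law of the GOE spectrum near any bulk point, rescaled by the semicircle density. Its number variance on $[0,L]$ is $O(\log L)$. Let $\mathsf s_1,\mathsf s_2,\dots$ be its consecutive gaps under the Palm measure. The second fact and the ergodic theorem give
\begin{equation}\label{e:LLN}
(\mathsf s_1+\dots+\mathsf s_m)/m\to1\quad\text{a.s.}
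\end{equation}

Let $\mathcal F_q$ be the class of functions $F:(0,\infty)^q\to[0,1]$ that are homogeneous of degree zero and Lipschitz in the logarithms of their arguments. For an increasing vector with consecutive gaps $g_1,\dots,g_K$, put
\[
S_F=\frac1K\sum_{k=1}^{K-q+1}F(g_k,\dots,g_{k+q-1}),\qquad \bar F=\E F(\mathsf s_1,\dots,\mathsf s_q).
\]
A sequence of random vectors \emph{has GOE gap ratios} if $S_F\toP\bar F$ for all $q$ and all $F\in\mathcal F_q$. Equivalently, the empirical distribution of $(g_{k+1}/g_k,\dots,g_{k+q}/g_k)$ converges weakly, in probability, to its $\mathrm{Sine}_1$ counterpart. Gap ratios were introduced by Oganesyan and Huse (2007) because they do not require knowledge of the density.

\subsection{Measurements}

The following assumptions hold throughout.

\medskip
\noindent{\sc Assumption $(A1)$}: The exponents $H_1,\dots,H_p$ are i.i.d.\ with a fixed law $\pi$ supported in $[H_-,H_+]\subset(0,1)$. We write $\mathbb H=\mathrm{diag}(H_1,\dots,H_p)$.

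\medskip
\noindent{\sc Assumption $(A2)$}: Given $\mathbb H$, the entries of $X$ are independent standard fBms with these exponents.

\medskip
\noindent{\sc Assumption $(A3)$}: $Y=\bP X$, where $\bP=\bP(n)$ is invertible and independent of $(\mathbb H,X)$.

\medskip
\noindent{\sc Assumption $(A4)$}: The octave $j$ is fixed, $a=a(n)\to\infty$ is dyadic, $p=p(n)\to\infty$, and $p\le N\in\mathbb N$.

\medskip
\noindent The next three assumptions are used only where indicated.

\medskip
\noindent{\sc Assumption $(B1)$}: $\pi$ has a bounded density $\rho$, which vanishes outside $[H_-,H_+]$ and is continuous a.e.

\medskip
\noindent{\sc Assumption $(B2)$}: $\limsup p/N<1$.

\medskip
\noindent{\sc Assumption $(B3)$}: $\log\|\bP\|/\log a\toP0$ and $\log\|\bP^{-1}\|/\log a\toP0$.

\medskip
\noindent Assumption $(B3)$ is the condition on $\bP$ in Abry et al.\ (2024).

\subsection{Wavelet random matrices}

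We always work with an orthonormal multiresolution analysis that satisfies the following condition.

\medskip
\noindent{\sc Assumption $(W)$}: The scaling function $\phi$ and the wavelet $\psi$ have compact support, and $\int\phi=1$. The wavelet has at least two vanishing moments, and $|\widehat\psi(x)|\le C(1+|x|)^{-\alpha}$ for some $\alpha>1$.

\medskip
Let $A=a2^j$. In continuous time, $D(A,k)=A^{-1/2}\int\psi(t/A-k)Y(t)\,dt$. In discrete time, $D(A,k)=\sum_\ell h_{Ak-\ell}Y(\ell)$, where $h_\ell=A^{-1/2}\int\phi(t+\ell)\psi(t/A)\,dt$. As in Abry et al.\ (2024), the $N$ coefficients in \eqref{e:W} are taken to be free of border effects.

In either case, write the covariance matrix of the $N$ coefficients of an fBm with exponent $H$ as $a^{2H+1}T_H$. Let $\xi_1,\dots,\xi_p$ be independent standard Gaussian vectors in $\R^N$, independent of $(\mathbb H,\bP)$, and put $z_i(H)=N^{-1/2}T_H^{1/2}\xi_i$. Without changing the law of $(\mathbb H,\bP,\bW_n)$, we may assume that
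\begin{equation}\label{e:rep}
\bW_n=a\bM\bM^*,\qquad \bM=\bP a^{\mathbb H}\bZ,\qquad y_k=\frac{\log\sigma_k(\bM)}{\log a},
\end{equation}
where $\bZ$ has rows $z_i(H_i)^*$. The singular values $\sigma_k=\sigma_k(\bM)$ are a.s.\ positive and distinct. Let $u_k$ and $v_k$ be the left and right singular vectors, so that the $u_k$ are the eigenvectors of $\bW_n$. Define the signed weights
\begin{equation}\label{e:w}
w_{ik}=(\bP^*u_k)_i\,(\bP^{-1}u_k)_i,\qquad\text{so that}\quad \sum_iw_{ik}=1.
\end{equation}
Changing one exponent $H_i$ in \eqref{e:rep} is a rank-one perturbation of $\bM$. By interlacing,
\begin{equation}\label{e:rank}
\text{it changes }\#\{k:y_k>t\}\text{ by at most one, for every }t.
\end{equation}

Under $(B1)$, we define the vectors of \emph{unfolded gaps} and their empirical distribution by
\[
\mathbf s_k=p\rho(y_k)\big(y_{k+1}-y_k,\dots,y_{k+q}-y_{k+q-1}\big),\qquad
\mathcal G_{n,q}=\frac1{p-q}\sum_{k=1}^{p-q}\delta_{\mathbf s_k}.
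\]

\section{Main results}\label{s:main}

\subsection{The local law}

For $R>0$, consider the moving histogram with bandwidth $R/p$, namely, the probability density
\[
\widehat\rho_R(h)=R^{-1}\,\#\{k:h<y_k\le h+R/p\}.
\]

\begin{theorem}\label{t:local}
Suppose $(A1$--$A4)$, $(B1$--$B3)$ and $(W)$ hold. If $R=R(n)\to\infty$ and $R=o(p)$, then
\[
\E\int_\R|\widehat\rho_R(h)-\rho(h)|\,dh\to0 .
\]
\end{theorem}

\begin{proof}
Let $g:\R\to[-1,1]$ be a function determined by the $y_k$ that changes by at most $2/R$, in the supremum norm, when one Hurst exponent is modified. Let $g_i$ be the function obtained after setting $H_i=H_-$. By Proposition \ref{p:avg}, $\E\max_k\sum_i|w_{ik}|\le C$ and
\[
\E\,\frac1p\sum_{i,k}w_{ik}g_i(y_k)=\frac1p\sum_i\E\int\rho g_i+o(1).
\]
In view of \eqref{e:w}, this gives
\begin{equation}\label{e:stable}
\E\,\frac1p\sum_kg(y_k)=\E\int\rho g+o(1).
\end{equation}

Put $\Delta=\widehat\rho_R-\rho$, $g=\max\{-1,\min\{1,\Delta\}\}$ and $\bar g(y)=(p/R)\int_{y-R/p}^yg$. By \eqref{e:rank}, relation \eqref{e:stable} applies to $\bar g$. We have $p^{-1}\sum_k\bar g(y_k)=\int\widehat\rho_Rg$. Also, $\int\rho(\bar g-g)\to0$ uniformly, by the continuity of translations in $L^1$. Therefore,
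\[
\E\int\min\{\Delta^2,|\Delta|\}=\E\int g\Delta\to0,
\]
and hence $\E\int_0^1|\Delta|\to0$. Since $\int\Delta=0$ and $\Delta\ge0$ outside $(0,1)$, we have $\int_\R|\Delta|\le2\int_0^1|\Delta|$. This proves the claim.
\end{proof}

\subsection{The GOE phase}

\begin{theorem}\label{t:GOE}
Suppose $(A1$--$A4)$ and $(W)$ hold, and that
\begin{equation}\label{e:GOEcond}
\frac{\sqrt N\,\log(a\kappa(\bP))}{p}\toP0 .
\end{equation}
\begin{itemize}
\item[$(i)$] The vector $(y_1,\dots,y_p)$ has GOE gap ratios.
\item[$(ii)$] Suppose $(B1$--$B3)$ also hold, so that \eqref{e:GOEcond} is equivalent to $\theta_n\to\infty$. Then, for every $q$, $\mathcal G_{n,q}$ converges weakly, in probability, to the law of $(\mathsf s_1,\dots,\mathsf s_q)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show $(i)$. By conditioning and passing to subsequences, we may take $\mathbb H$ and $\bP$ deterministic. By Lemma \ref{l:T}, the Gaussian matrix $\bZ$ has covariance between $cI/N$ and $CI/N$. Moreover,
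\begin{equation}\label{e:range}
\log\kappa(\bM)\le\log(a\kappa(\bP))+\log\kappa(\bZ).
\end{equation}
By Lemma \ref{l:norm}, the last term is $O_\Prob(1)$ when $p\le N/2$, and $O_\Prob(\log N)$ when $p>N/2$. In both cases, $\sqrt N(1+\log\kappa(\bM))/p\toP0$. So $(i)$ follows from Proposition \ref{p:gauss} with $\bA=\bP a^{\mathbb H}$, $\bG=\bZ$ and $\nu=CN$.

We now turn to $(ii)$. Let $k$ be a typical index, and let $m\to\infty$ with $m=o(p)$. Fix $t>0$ and apply \eqref{e:stable} with $R=tm$ and $g=\min\{1,|\Delta|\}$. By Theorem \ref{t:local}, $\widehat\rho_{tm}(y_k)-\rho(y_k)\toP0$. Now, $p(y_{k+m}-y_k)/m\le t$ if and only if $t\widehat\rho_{tm}(y_k)\ge1$. In addition, $\rho(y_k)$ is tight in $(0,\infty)$ by Proposition \ref{p:avg}, $(ii)$. Letting $t$ run over a fine finite grid, we obtain
\begin{equation}\label{e:unfold}
p\rho(y_k)(y_{k+m}-y_k)/m\toP1 .
\end{equation}
Since $m$ may diverge arbitrarily slowly, \eqref{e:unfold} also holds when first $n\to\infty$ and then $m\to\infty$.

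For fixed $m\ge q$, divide $\mathbf s_k$ by the left-hand side of \eqref{e:unfold}. The result is a continuous function of gap ratios. By $(i)$, its empirical distribution converges, in probability, to the law of $m(\mathsf s_1,\dots,\mathsf s_q)/(\mathsf s_1+\dots+\mathsf s_m)$. It remains to let $m\to\infty$ and use \eqref{e:LLN} and \eqref{e:unfold}.
\end{proof}

\begin{remark}
Part $(i)$ includes finitely supported $\pi$, the case $p=N$, and polynomially ill-conditioned matrices $\bP$, as long as \eqref{e:GOEcond} holds. Its proof uses the independence of the sources only through the bounds $cI/N\le\mathrm{Cov}(\bZ)\le CI/N$. It therefore applies to dependent Gaussian sources whose normalized wavelet coefficients satisfy these bounds.
\end{remark}

\subsection{The Poisson phase and the eigenvectors}

When $\bP$ is orthogonal, $w_{ik}=\langle u_k,\bP e_i\rangle^2$ is the weight of the $i$-th source in the $k$-th eigenvector. Define the mean inverse participation ratio
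\[
\mathcal I_n=\frac1p\sum_{i,k}w_{ik}^2\in[0,1].
\]
It is close to 1 when most eigenvectors are close, up to sign, to a column of $\bP$. It is close to 0 when most eigenvectors give little weight to every source.

\begin{theorem}\label{t:Poisson}
Suppose $(A1$--$A4)$, $(B1)$, $(B2)$ and $(W)$ hold, and that $\bP$ is orthogonal.
\begin{itemize}
\item[$(i)$] If $\theta_n\to0$, then $\mathcal I_n\toP1$. If $\theta_n\to\infty$, then $\mathcal I_n\toP0$. If $\theta_n$ stays in a compact subset of $(0,\infty)$, then
$0<\liminf\E\mathcal I_n\le\limsup\E\mathcal I_n<1$.
\item[$(ii)$] If $\theta_n\to0$, then, for every $q$, $\mathcal G_{n,q}$ converges weakly, in probability, to the law of $q$ independent standard exponential variables.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $\bP=I$. Given $\bM$, draw a pair $(i,k)$ with probability $w_{ik}/p$. Then $k$ is a typical index and $\E\mathcal I_n=\E w_{ik}$. Let $\bM^{(i)}$ be $\bM$ without its $i$-th row. Denote its squared singular values by $\mu_l=a^{2y_l^{(i)}}$ and its right singular vectors by $v_l^{(i)}$, $1\le l<p$.

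\smallskip
\emph{Step 1: proof of $(i)$.} By \eqref{e:range}, Proposition \ref{p:gauss} applies conditionally on $\mathbb H$. It gives $\mathcal I_n\toP0$ when $\theta_n\to\infty$, and $\limsup\E\mathcal I_n<1$ when $\liminf\theta_n>0$.

For the other two claims, solve the eigenvector equation for the coordinates other than the $i$-th. This yields
\begin{equation}\label{e:schur}
\frac1{w_{ik}}-1=\sum_l\frac{a^{2H_i}\mu_l\langle z_i(H_i),v_l^{(i)}\rangle^2}{(\sigma_k^2-\mu_l)^2}
\le\frac{a^{2H_i}}{\sigma_k^2}\,\Theta_i(y_k),
\end{equation}
where
\[
\Theta_i(y)=\frac1{\log^2a}\sum_l\frac{\zeta_{il}}{(y-y_l^{(i)})^2},\qquad
\zeta_{il}=\sup_{H\in[H_-,H_+]}\langle z_i(H),v_l^{(i)}\rangle^2 .
\]
The inequality holds because $(\sigma_k^2-\mu_l)^2/(\sigma_k^2\mu_l)=4\sinh^2((y_k-y_l^{(i)})\log a)$.

For fixed $i$, the function $\Theta_i$ does not depend on $H_i$, and $\xi_i$ is independent of $\bM^{(i)}$. Bound the supremum in $\zeta_{il}$ using the value at $H_-$ and the integral of the derivative in $H$. Lemma \ref{l:T} then gives $\E\zeta_{il}\le C/N$. Now remove an interval of radius $s$ around each $y_l^{(i)}$ and apply Markov's inequality on the complement. With $s=\theta_n/(p\sqrt\delta)$, we get
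\[
\E\,\mathrm{Leb}\{\Theta_i>\delta\}\le2ps+\frac{Cp}{Ns\delta\log^2a}\le\frac{C\theta_n}{\sqrt\delta},\qquad\delta>0 .
\]
Hence, by Proposition \ref{p:avg}, the random pair $(i,k)$ satisfies
\[
\Prob(\Theta_i(y_k)>\delta)\le C\theta_n/\sqrt\delta+o(1).
\]
Furthermore, $\E[a^{2H_i}/\sigma_k^2]=\E\|\alpha_k\|^2\le C$, with $\alpha_k$ as in \eqref{e:ab}. By \eqref{e:schur}, $w_{ik}\toP1$ if $\theta_n\to0$, and $1/w_{ik}$ is tight if $\theta_n$ is bounded. This proves $(i)$.

\smallskip
\emph{Step 2: removing a source.} From now on, $\theta_n\to0$. The eigenvector--eigenvalue identity (e.g., Denton et al.\ (2022)) states that
\[
w_{ik}=\prod_{l<k}\frac{\sigma_k^2-\mu_l}{\sigma_k^2-\sigma_l^2}\ \prod_{l>k}\frac{\mu_{l-1}-\sigma_k^2}{\sigma_l^2-\sigma_k^2}.
\]
By interlacing, every factor lies in $[0,1]$, and so it is at least $w_{ik}$. The concavity of the logarithm then gives
\begin{equation}\label{e:minor}
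w_{ik}(y_l-y_k)\le y_{l-1}^{(i)}-y_k\le y_l-y_k,\qquad l>k.
\end{equation}

Fix $t_1,\dots,t_q>1$. Given $h\in\R$ and a finite configuration $\mathbf y$, let $h_0=h$, and let $h_1<h_2<\dots$ be the points of $\mathbf y$ strictly to the right of $h$. Put
\[
e(h,\mathbf y)=\exp\Big(-p\rho(h)\sum_{l=1}^qt_l(h_l-h_{l-1})\Big),
\]
with $e=0$ if there are fewer than $q$ such points. Let $L_m(t_1,\dots,t_q)$ be the Laplace transform of $\E\mathcal G_{n,q}$ in the model with $p-m$ sources. We know that $w_{ik}\toP1$ and, by Proposition \ref{p:avg}, $(ii)$, that $p(y_{k+q}-y_k)$ is tight. Thus,
\begin{align*}
L_0(t_1,\dots,t_q)&=\E\,e(y_k,\mathbf y)+o(1)=\E\,e(y_k,\mathbf y^{(i)})+o(1)\\
&=\E\int\rho(h)\,e(h,\mathbf y^{(1)})\,dh+o(1).
\end{align*}
The second equality follows from \eqref{e:minor}, and the third from Proposition \ref{p:avg}, $(i)$.

\smallskip
\emph{Step 3: a recursion.} The configuration $\mathbf y^{(1)}$ is the spectrum of the model with $p-1$ sources. Split the last integral over its gaps. In the notation of that model, replacing $\rho(h)$ by $\rho(y_k)>0$ on $(y_k,y_{k+1})$ turns the contribution of this gap into
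\[
\frac{1-e^{-t_1s_{k,1}}}{pt_1}\exp\Big(-\sum_{l=2}^qt_ls_{k,l}\Big),\qquad s_{k,l}=p\rho(y_k)(y_{k+l}-y_{k+l-1}).
\]
To justify the replacement, discard the set $\{\rho<\delta\}$, at a cost of at most $\delta$. Each gap, including the unbounded ones, then contributes at most $\|\rho\|_\infty/(p\delta)$. So $o(p)$ gaps may be ignored. By Proposition \ref{p:avg}, $(ii)$, $\rho/\rho(y_k)=1+o(1)$ on the remaining ones. Among these, the gaps with $\rho(y_k)\le2\delta$ contribute $O(\delta)+o(1)$ in expectation. We can then let $\delta\to0$.

The same argument applies with $p-m$ sources, for any fixed $m$. Therefore,
\begin{equation}\label{e:rec}
L_m(t_1,\dots,t_q)=\frac{L_{m+1}(t_2,\dots,t_q)-L_{m+1}(t_1,\dots,t_q)}{t_1}+o(1),
\end{equation}
where a transform with no arguments equals 1.

We show by induction on $q$ that $L_m(t_1,\dots,t_q)\to\prod_l(1+t_l)^{-1}$ for every $m$. These products solve \eqref{e:rec} exactly. Let $\varepsilon_m\le1$ be the upper limit of the absolute error in $L_m(t_1,\dots,t_q)$. The induction hypothesis and \eqref{e:rec} give $\varepsilon_m\le\varepsilon_{m+1}/t_1$ for all $m$. Since $t_1>1$, it follows that $\varepsilon_m=0$.

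The values of the Laplace transform on $(1,\infty)^q$ identify every vague limit point. Hence $\E\mathcal G_{n,q}$ converges to the claimed law for every $q$. Since $\rho(y_{k+l})/\rho(y_k)\toP1$ for fixed $l$, the vectors $\mathbf s_k,\dots,\mathbf s_{k+m-1}$ converge jointly to consecutive $q$-tuples of an i.i.d.\ exponential sequence. By the law of large numbers, the average of a bounded continuous function over these $m$ vectors is close in $L^1$ to its limiting mean when $m$ is large. Averaging over $k$ proves $(ii)$.
\end{proof}

In Theorem \ref{t:Poisson}, $(ii)$, orthogonality cannot be relaxed to $(B3)$. A small random scrambling restores repulsion, however large $N$ is.

\begin{corollary}\label{c:scramble}
Suppose $(A1$--$A4)$, $(B2)$ and $(W)$ hold. Let $\bP=\mathbf O+\varepsilon_np^{-1/2}\boldsymbol\Xi$, where $\mathbf O$ is a deterministic orthogonal matrix, $\boldsymbol\Xi$ has i.i.d.\ standard normal entries, and $0<\varepsilon_n\le1/4$. If $\varepsilon_n\sqrt p/\log a\to\infty$, then $(y_1,\dots,y_p)$ has GOE gap ratios.
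\end{corollary}

\begin{proof}
The singular values of $\bM$ are those of $\bA\bP^*$, where $\bA=(a^{\mathbb H}\bZ\bZ^*a^{\mathbb H})^{1/2}$. Since $\kappa(\bP)=O_\Prob(1)$, relation \eqref{e:range} gives $\log\kappa(\bM)=O_\Prob(\log a)$. Condition on $\bA$ and apply Proposition \ref{p:gauss} to the square matrix $\bG=\bP^*$, with $\nu=p/\varepsilon_n^2$.
\end{proof}

\begin{remark}
The parameter $\theta_n$ measures the balance of the forces described by Abry et al.\ (2024). Scaling separates neighboring log-eigenvalues by about $(\log a)/p$. Sampling error couples them with a strength of about $N^{-1/2}$. The quotient of the second quantity by the first is $\theta_n$.
\end{remark}

\section{Conclusion, discussion and open problems}\label{s:conclusion}

Under \eqref{e:GOEcond}, the gap ratios of wavelet random matrices depend neither on the Hurst distribution, nor on the coordinates, nor on the wavelet. Under $(B1)$ and $(B2)$ with orthogonal coordinates, the order $\sqrt N\log a$ separates this phase from a Poisson phase. The two phases differ in what they allow statistically. In both, the eigenvalues recover the Hurst density down to the scale of their spacing. Only in the Poisson phase do most eigenvectors recover individual sources.

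Several questions remain open. We have not identified the gap law when $\theta_n\to\theta\in(0,\infty)$. We expect it to come from Dyson Brownian motion started at a Poisson process, run for a time that depends on the wavelet. Our statements are averaged over the spectrum, so they do not cover a prescribed location or the edges. It would also be useful to find the exact threshold for a general $\bP$, and to treat non-Gaussian sources.

\appendix

\section{Wavelet framework}

\begin{lemma}\label{l:T}
Suppose $(W)$ holds. In continuous and in discrete time, for all large $a$, all $N$ and all $H\in[H_-,H_+]$,
\[
cI\le T_H\le CI,\qquad\|\partial_HT_H^{1/2}\|\le C .
\]
\end{lemma}

\begin{proof}
By the harmonizable representation of fBm, $T_H$ is a Toeplitz matrix with symbol
\[
c_H\sum_{\ell\in\mathbb Z}\frac{|\Psi(x+2\pi\ell)|^2}{|x+2\pi\ell|^{1+2H}},\qquad|x|\le\pi .
\]
Here $c_H>0$ is smooth in $H$ and does not depend on $n$. In continuous time $\Psi=\widehat\psi$, and in discrete time $\Psi(x)=A^{-1/2}\sum_\ell h_\ell e^{\mathbf i\ell x/A}$.

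The integer shifts of $\psi$ are orthonormal, as are the shifts of the filter by multiples of $A$. Hence $|\Psi|\le1$. The filter has $O(A)$ consecutive nonzero terms, each $O(A^{-1/2})$, and it inherits two vanishing moments from $\psi$. So $|\Psi(x)|\le Cx^2$ in both cases. These two estimates bound the symbol and its derivative in $H$.

Next, $\sum_\ell|\widehat\psi(x+2\pi\ell)|^2=1$, and the series converges uniformly by $(W)$. Thus a fixed finite number of its terms sum to at least $1/2$. In discrete time, $\Psi\to\widehat\psi$ locally uniformly as $A\to\infty$, by a Riemann sum approximation, since $\psi$ is continuous and $\int\phi=1$. The symbol is therefore bounded below in both cases.

Bounds on the symbol are also bounds on the eigenvalues of the Toeplitz matrix. Finally, $\|\partial_HT_H^{1/2}\|\le\|\partial_HT_H\|/(2\sqrt c)$.
\end{proof}

\begin{lemma}\label{l:norm}
Let $\bG$ be a centered Gaussian $p\times N$ matrix, $p\le N$, with covariance at most $CI/N$. Then $\Prob(\|\bG\|>s)\le e^{-cs^2N}$ for all $s$ above a constant. If the covariance is also at least $cI/N$, then $\log\kappa(\bG)=O_\Prob(\log N)$. If, in addition, $p\le(1-\varepsilon)N$, then $\E\sigma_1(\bG)^{-4}\le C_\varepsilon$ for large $N$.
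\end{lemma}

\begin{proof}
The first claim follows from a union bound over $1/4$-nets of the two unit spheres.

For the second, let $d_i$ be the distance from the $i$-th row to the span of the others. Conditioning on the other rows gives $\Prob(d_i\le t)\le Ct\sqrt N$. It remains to use $\sigma_1^{-2}\le\sum_id_i^{-2}$.

For the third, each unit vector $b$ satisfies $\Prob(\|\bG^*b\|\le2t)\le(Ct)^N$. A $(t/s)$-net with $s=t^{-\varepsilon/2}$ then yields, for small $t$,
\[
\Prob(\sigma_1\le t)\le(3s/t)^p(Ct)^N+e^{-cs^2N}\le(Ct^{\varepsilon/2})^N+e^{-cNt^{-\varepsilon}}.
\]
Integrating this bound proves the claim.
\end{proof}

\section{Auxiliary results}

\subsection{Averaging over a Hurst exponent}

The following proposition is used in the proofs of all three theorems.

\begin{proposition}\label{p:avg}
Suppose $(A1$--$A4)$, $(B1$--$B3)$ and $(W)$ hold.
\begin{itemize}
\item[$(i)$] For large $n$, $\E\max_k\sum_i|w_{ik}|\le C$. Moreover, let $g_i:\R\to[0,1]$ be jointly measurable random functions such that $g_i$ is determined by $\bP$, $\xi_1,\dots,\xi_p$ and $(H_l)_{l\ne i}$. Then, uniformly over all such families,
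\begin{equation}\label{e:avg}
\E\,\frac1p\sum_{i,k}w_{ik}g_i(y_k)=\frac1p\sum_i\E\int\rho g_i+o(1).
\end{equation}
\item[$(ii)$] For a typical index $k$, the law of $y_k$ converges to $\pi$ in total variation. For fixed $q$, $p(y_{k+q}-y_k)$ is tight, and $\sup_{y_k\le h\le y_{k+q}}|\rho(h)/\rho(y_k)-1|\toP0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\bZ'$ have rows $\partial_Hz_i(H_i)^*$, and put $\cK=\max\{1,\|\bZ\|,\|\bZ'\|,1/\sigma_1(\bZ)\}$. By Lemmas \ref{l:T} and \ref{l:norm}, $\E\cK^4\le C$. Let $H_{(k)}$ be the $k$-th smallest exponent. The inequalities for singular values of products and $(B3)$ give
\begin{equation}\label{e:global}
\max_k|y_k-H_{(k)}|\toP0 .
\end{equation}

Define
\begin{equation}\label{e:ab}
\alpha_k=\sigma_k^{-1}a^{\mathbb H}\bP^*u_k,\qquad\beta_k=\sigma_ka^{-\mathbb H}\bP^{-1}u_k=\bZ v_k .
\end{equation}
Since $\bZ^*\alpha_k=v_k$, both vectors have norm at most $\cK$. As $w_{ik}=(\alpha_k)_i(\beta_k)_i$, we get $\sum_i|w_{ik}|\le\cK^2$.

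Fix $\varepsilon>0$. The coordinates of $\alpha_k$ with $H_i<y_k-\varepsilon$ have total norm at most $a^{-\varepsilon}\|\bP\|$. Those of $\beta_k$ with $H_i>y_k+\varepsilon$ have total norm at most $a^{-\varepsilon}\|\bP^{-1}\|$. Also, first-order perturbation theory gives
\[
\frac{\partial y_k}{\partial H_i}=w_{ik}+\frac{(\alpha_k)_i(\bZ'v_k)_i}{\log a}.
\]
Consequently,
\begin{equation}\label{e:weights}
\sum_{i:|H_i-y_k|>\varepsilon}|w_{ik}|+\sum_i\Big|\frac{\partial y_k}{\partial H_i}-w_{ik}\Big|\le\cK^2\delta_n,
\end{equation}
where $\delta_n=\min\{1,a^{-\varepsilon}(\|\bP\|+\|\bP^{-1}\|)\}+1/\log a\toP0$.

Partition $\R$ into intervals $J$ of length $\varepsilon$. Let $J^+$ be the closed $\varepsilon$-neighborhood of $J$, and let $\rho_J=\inf_{J^+}\rho$. If $\rho_J>0$, put $\chi_J=(\rho_J/\rho)\mathbf 1_{J^+}$ and $\varepsilon_J=1-\rho_J/\sup_{J^+}\rho$. Otherwise, put $\chi_J=0$ and $\varepsilon_J=1$. For $y_k\in J$, relation \eqref{e:weights} implies that
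\begin{equation}\label{e:chi}
\sum_i\Big|w_{ik}-\chi_J(H_i)\frac{\partial y_k}{\partial H_i}\Big|\le\cK^2(\varepsilon_J+\delta_n).
\end{equation}

Now integrate over $H_i$, keeping all other variables fixed. Suppose $\rho_J>0$. Let $\mathcal N^-(t)$ and $\mathcal N^+(t)$ be the values of $\#\{k:y_k>t\}$ when $H_i$ is the left and the right endpoint of $J^+$. Each $\sigma_k$ is Lipschitz in $H_i$, so a change of variables and \eqref{e:rank} give
\[
\int\rho(H_i)\chi_J(H_i)\sum_k(\mathbf 1_Jg_i)(y_k)\frac{\partial y_k}{\partial H_i}\,dH_i
=\rho_J\int_Jg_i\,(\mathcal N^+-\mathcal N^-)\le\int_J\rho g_i .
\]
The final bound is trivial if $\rho_J=0$. Sum over $i$ and $J$, and use \eqref{e:chi}. The left-hand side of \eqref{e:avg} then exceeds $p^{-1}\sum_i\E\int\rho g_i$ by at most
\[
\E\Big[\cK^2\Big(\delta_n+\sum_J\varepsilon_J\frac{\#\{k:y_k\in J\}}p\Big)\Big].
\]
By \eqref{e:global}, the law of large numbers and the Cauchy--Schwarz inequality, the upper limit of this expression is at most $C\sum_J\varepsilon_J\pi(J)$. This tends to zero with $\varepsilon$, because $\rho$ is positive and continuous at $\pi$-a.e.\ point. We have thus proved the upper bound in \eqref{e:avg}. Applying it to $1-g_i$ and using \eqref{e:w} gives the lower bound.

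For $(ii)$, take all the $g_i$ equal to the indicator of one Borel set. This shows convergence in total variation. Tightness follows from $\sum_k(y_{k+q}-y_k)\le q(y_p-y_1)$ and \eqref{e:global}. The last claim follows from these two facts and $(B1)$.
\end{proof}

\subsection{Gaussian matrices with an arbitrary left factor}

The next proposition is used in the proofs of Theorems \ref{t:GOE} and \ref{t:Poisson} and of Corollary \ref{c:scramble}.

\begin{proposition}\label{p:gauss}
Let $p\to\infty$ and $p\le N\le\nu$. Let $\bG$ be a Gaussian $p\times N$ matrix, not necessarily centered, with covariance $\mathcal C\ge I/\nu$ and $\E\|\bG\|^2\le C$. Let $\bA$ be deterministic and invertible. Put $x_k=\log\sigma_k(\bA\bG)$ and $\cR=1+x_p-x_1$. Let $u_k$ be the left singular vectors of $\bA\bG$, and let $\mathcal I=p^{-1}\sum_{i,k}(u_k)_i^4$.
\begin{itemize}
\item[$(i)$] If $\sqrt\nu\,\cR/p\toP0$, then $(x_1,\dots,x_p)$ has GOE gap ratios and $\E\mathcal I\to0$.
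\item[$(ii)$] If $\sqrt\nu\,\cR/p$ is tight, then $\limsup\E\mathcal I<1$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the joint density.} Write $\bA\bG=\bU e^x\bV^*$, where $e^x=\mathrm{diag}(e^{x_k})$, and let $\omega=(\bU,\bV)$. The signs of the singular vectors are chosen at random. Let $d\omega$ be the product of the invariant measures on the orthogonal group and on the Stiefel manifold. The singular value decomposition has Jacobian $\prod_{k<l}(\sigma_l^2-\sigma_k^2)\prod_k\sigma_k^{N-p}$. So $(x,\omega)$ has density proportional to
\begin{equation}\label{e:density}
\prod_{k<l}\sinh(x_l-x_k)\,e^{-\Phi(x,\omega)},\qquad
\Phi=\tfrac12\langle\bG-\E\bG,\mathcal C^{-1}(\bG-\E\bG)\rangle-N\sum_kx_k .
\end{equation}
Here $\bG=\bA^{-1}\bU e^x\bV^*$, which defines $\Phi$ for all $x\in\R^p$.

The matrix $\widetilde\bG=\mathcal C^{-1}(\bG-\E\bG)$ has covariance at most $\nu I$. Hence $\E\|\widetilde\bG\|^2\le C\nu N$, by Lemma \ref{l:norm}. For a $p\times p$ matrix $\mathbf E$, replacing $\bG$ by $\bG+\bG\bV\mathbf E\bV^*$ changes the quadratic part of $\Phi$ by
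\begin{equation}\label{e:expand}
\mathrm{tr}(\bV^*\widetilde\bG^*\bG\bV\mathbf E)+O(\nu\|\bG\|^2\|\mathbf E\|_F^2).
\end{equation}
The move from $x$ to $x'$ corresponds to $\mathbf E=e^{x'-x}-I$. Let $B_k=\partial\Phi/\partial x_k$ and $\Lambda=C(N+\nu\|\bG\|^2+\|\bG\|\|\widetilde\bG\|)$. Then $\E\Lambda\le C\nu$, $|B_k|\le\Lambda$, and
\begin{equation}\label{e:taylor}
\Big|\Phi(x',\omega)-\Phi(x,\omega)-\sum_kB_k(x_k'-x_k)\Big|\le\Lambda\|x'-x\|^2
\quad\text{if }\max_k|x'_k-x_k|\le1 .
\end{equation}

\smallskip
\emph{Step 2: the mean force is almost monotone.} Let $\mathbb Q_x$ be the law of $\omega$ given $x$, with expectation $\E_x$. Put $b_k=\E_xB_k$ and $L=\E_x\Lambda$. For $k<l$, let $Y_{kl}$ be the change in $\Phi$ when $x_k$ and $x_l$ are swapped and $\omega$ is kept fixed. Permuting the columns of $\bU$ and $\bV$ preserves $d\omega$. Therefore $\int e^{-\Phi(x,\omega)}d\omega$ is symmetric in $x$, that is,
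\begin{equation}\label{e:swap}
\E_xe^{-Y_{kl}}=1 .
\end{equation}
If $x_l-x_k\le1$, then \eqref{e:taylor} gives
\begin{equation}\label{e:Y}
|Y_{kl}-(x_l-x_k)(B_k-B_l)|\le2\Lambda(x_l-x_k)^2 .
\end{equation}
By Jensen's inequality, $\E_xY_{kl}\ge0$, and so $b_l-b_k\le2L(x_l-x_k)$. This also holds if $x_l-x_k>1$, since $|b_k|,|b_l|\le L$. The positive increments of $(b_k)$ thus sum to at most $2L(x_p-x_1)$. It follows that
\begin{equation}\label{e:TV}
\sum_k|b_{k+1}-b_k|\le4L\cR .
\end{equation}

Fix $K\ge1$. Choose uniformly a window of consecutive indices $k_0,\dots,k_1$, where $k_1=k_0+K+2$. It has $K+1$ interior indices. Let $\ell=x_{k_1}-x_{k_0}$ and
\[
\eta=\ell\max_{k_0\le k,l\le k_1}|b_k-b_l|+L\ell^2 .
\]
Averaging over the window and using \eqref{e:TV}, we see that
\begin{equation}\label{e:small}
\ell=O_\Prob(\cR/p),\qquad\eta+\Lambda\ell^2=O_\Prob(\nu\cR^2/p^2).
\end{equation}
In both $(i)$ and $(ii)$, $\ell\toP0$. So we may work on the event $\{\ell\le1\}$.

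\smallskip
\emph{Step 3: gap ratios.} Assume the hypothesis of $(i)$. For $k<l$ in the window, \eqref{e:swap} and \eqref{e:Y} imply that
\[
\E_x\big[e^{-Y_{kl}}-1+Y_{kl}\big]=\E_xY_{kl}\le2\eta\toP0 .
\]
The function $e^{-t}-1+t$ is nonnegative, and it is bounded away from zero outside any neighborhood of the origin. Hence $Y_{kl}\toP0$, and \eqref{e:Y} gives $(x_l-x_k)|B_k-B_l|\toP0$. Every point of the window lies at distance at least $\ell/2$ from one of the two endpoints. Therefore,
\[
\ell\max_{k_0\le k\le k_1}|B_k-B_{k_0}|\toP0 .
\]

Now condition on the window, on $\omega$, and on all the $x_l$ whose index is not interior. Let the interior points range over $(x_{k_0},x_{k_1})$. By \eqref{e:taylor}, $\Phi$ equals a constant plus $B_{k_0}$ times their sum, up to a uniform error $o_\Prob(1)$. For two interior points, $\sinh(x_l-x_k)=(x_l-x_k)(1+O(\ell^2))$. By \eqref{e:density}, the conditional law of the interior points is thus within $o_\Prob(1)$, in total variation, of the log-gas \eqref{e:gas} with a potential of the form
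\[
Q(t)=Bt-\sum_{l\text{ not interior}}\log|\sinh(t-x_l)|,\qquad t\in(x_{k_0},x_{k_1}),\quad B\in\R .
\]
This potential is convex and tends to $+\infty$ at both endpoints. By Proposition \ref{p:gas}, the statistic $S_F$ of the interior points satisfies $\limsup_n\E|S_F-\bar F|\le\delta_K$, where $\delta_K\to0$ as $K\to\infty$. The statistic $S_F$ of the whole spectrum is the average of the window statistics, up to $O(q/K+K/p)$. So $x$ has GOE gap ratios.

\smallskip
\emph{Step 4: singular vectors.} Let $\mathbf O$ be a Haar orthogonal matrix acting on the $K+1$ interior indices, and write $\omega\mathbf O=(\bU\mathbf O,\bV\mathbf O)$. The move from $\omega$ to $\omega\mathbf O$ corresponds to $\mathbf E=e^{-x}\mathbf Oe^x\mathbf O^*-I$ in \eqref{e:expand}. We have $\|\mathbf E\|_F\le C_K\ell$. The Haar average of $\mathbf E$ is diagonal, with interior entries $\bar x-x_k+O(\ell^2)$, where $\bar x$ is the mean of the interior points.

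For fixed $\mathbf O$, the relative entropy of $\mathbb Q_x$ with respect to the law of $\omega\mathbf O^{-1}$ is $\E_x[\Phi(x,\omega\mathbf O)-\Phi(x,\omega)]$. Let $\overline{\mathbb Q}_x$ be the Haar average of these laws. Relative entropy is convex, and the terms $\bar x-x_k$ sum to zero. Hence \eqref{e:expand} gives
\begin{equation}\label{e:ent}
\mathrm{Ent}(\mathbb Q_x\,|\,\overline{\mathbb Q}_x)\le C_K\eta .
\end{equation}

Let $\Pi$ be the projection onto the span of the interior vectors $u_k$. Under $\overline{\mathbb Q}_x$, and given $\Pi$, each of them is uniform on the unit sphere of that span. The mean of $\sum_i(u_k)_i^4$ is then
\[
\frac{3\sum_i\Pi_{ii}^2}{(K+1)(K+3)}\le\frac3K .
\]
In case $(i)$, Pinsker's inequality and \eqref{e:ent} yield $\limsup\E\mathcal I\le3/K$ for every $K$.

In case $(ii)$, take $K=1$ and $0<\varepsilon<1/3$. For an interior index $k$, let $\Omega=\{\max_i(u_k)_i^2>1-\varepsilon\}$. At most two indices $i$ have $\Pi_{ii}>1-\varepsilon$, so $\overline{\mathbb Q}_x(\Omega)\le C\sqrt\varepsilon$. For small $\varepsilon$, the entropy inequality gives
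\[
\mathbb Q_x(\Omega)\le\frac{C\eta+\log2}{\log(1/(C\sqrt\varepsilon))}.
\]
By \eqref{e:small}, $\eta$ is tight. We can therefore fix $\varepsilon$ so that $\Prob(\Omega)\le1/2$ for all large $n$. Since $\sum_i(u_k)_i^4\le\max_i(u_k)_i^2$, we conclude that $\limsup\E\mathcal I\le1-\varepsilon/2$.
\end{proof}

\section{Additional results: log-gases in convex potentials}

Let $\mathcal Q$ be the class of convex $C^1$ functions that are defined on an open interval and tend to $+\infty$ at both of its ends. For $Q\in\mathcal Q$, let $\mu_{Q,K}$ be the law on configurations $x_0<\dots<x_K$ in that interval with density proportional to
\begin{equation}\label{e:gas}
\prod_{k<l}(x_l-x_k)\prod_ke^{-Q(x_k)} .
\end{equation}
The next result is used in the proof of Proposition \ref{p:gauss}. Uniformity in $Q$ is what removes the need for any information about the eigenvalues outside the window.

\begin{proposition}\label{p:gas}
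For every $q$ and every $F\in\mathcal F_q$,
\[
\lim_{K\to\infty}\ \sup_{Q\in\mathcal Q}\int|S_F-\bar F|\,d\mu_{Q,K}=0 .
\]
\end{proposition}

\begin{proof}
All terms $o(\cdot)$ below refer to $K\to\infty$ and are uniform in $Q$. They may depend on the fixed integers $m$, $w$ and $d$.

\smallskip
\emph{Step 1: the ground state is locally an arithmetic progression.} Let $\gamma_0<\dots<\gamma_K$ maximize \eqref{e:gas}. Then
\begin{equation}\label{e:crit}
Q'(\gamma_k)=\sum_{l\ne k}\frac1{\gamma_k-\gamma_l}.
\end{equation}
For $1\le k\le K$, put $g_k=\gamma_k-\gamma_{k-1}$ and $\tau_k=g_k(Q'(\gamma_k)-Q'(\gamma_{k-1}))\ge0$. Also put $g_0=g_1$. Subtracting consecutive equations in \eqref{e:crit} gives
\begin{equation}\label{e:point}
\tau_k+\sum_{l\ne k-1,k}\frac{g_k^2}{(\gamma_l-\gamma_k)(\gamma_l-\gamma_{k-1})}=2,
\end{equation}
where all terms are nonnegative. The terms $l=k+1$ and $l=k-2$ show that neighboring gaps differ by a factor of at most 3. The $k-1$ terms with $l\le k-2$ show that $g_k/(\gamma_k-\gamma_0)\le2/\sqrt k$. A symmetric bound holds at the right end.

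Subtract the same equations again, now pairing the term $l$ for $\gamma_k$ with the term $l-1$ for $\gamma_{k-1}$. After summing over $k$, we get
\begin{equation}\label{e:shift}
\sum_k\tau_k+\sum_{1\le k<l\le K}\frac{(g_l-g_k)^2}{(\gamma_l-\gamma_k)(\gamma_{l-1}-\gamma_{k-1})}
=\sum_k\Big(\frac{g_k}{\gamma_k-\gamma_0}+\frac{g_k}{\gamma_K-\gamma_{k-1}}\Big)\le8\sqrt K .
\end{equation}
The term $l=k+1$ is at least $\log^2(g_{k+1}/g_k)$. Hence,
\begin{equation}\label{e:regular}
\sum_k\tau_k=o(K),\qquad\sum_k|\log(g_{k+1}/g_k)|=o(K).
\end{equation}
For an arithmetic progression, the terms of \eqref{e:point} with $k-1-m\le l\le k+m$ sum to $2-2/(m+1)$. By \eqref{e:regular}, the same holds for $\gamma$ up to $o(1)$, for all but $o(K)$ values of $k$. Thus \eqref{e:point} implies that
\begin{equation}\label{e:tail}
\sum_k\ \sum_{l\notin[k-1-m,\,k+m]}\frac{g_k^2}{(\gamma_l-\gamma_k)(\gamma_l-\gamma_{k-1})}\le\frac{2K}{m+1}+o(K).
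\end{equation}

\smallskip
\emph{Step 2: the excess energy.} Let $\varphi(t)=t-1-\log t$ and $D_k(t)=Q(t)-Q(\gamma_k)-Q'(\gamma_k)(t-\gamma_k)$. These functions are convex and nonnegative. By \eqref{e:crit}, the density \eqref{e:gas} is proportional to $e^{-U}$, where
\[
U(x)=\sum_{k<l}\varphi\Big(\frac{x_l-x_k}{\gamma_l-\gamma_k}\Big)+\sum_kD_k(x_k).
\]
We normalize the partition function as $\mathcal Z=(g_0g_1\cdots g_K)^{-1}\int e^{-U}dx$.

For $r\in(0,\infty)^d$ and a set $J$ of indices, let $\bar r_J$ be the average of $r$ over $J$. Put $\cE_d(r)=\sum_J\varphi(\bar r_J)$, where $J$ runs over the integer intervals in $\{1,\dots,d\}$, and let $Z_d=\int e^{-\cE_d}dr$. Since $\varphi\ge0$, we have $Z_{d+d'}\le Z_dZ_{d'}$. Therefore,
\[
f:=\lim_{d\to\infty}d^{-1}\log Z_d=\inf_dd^{-1}\log Z_d
\]
exists. We identify a configuration $(t_k)$ with its vector of gaps when evaluating energies. If $|t_k-k|\le1/4$ for all $k$, then $|\bar r_J-1|\le1/(2|J|)$, and so
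\begin{equation}\label{e:cube}
\cE_d(t)\le Cd .
\end{equation}
In particular, $f$ is finite.

\smallskip
\emph{Step 3: the lower bound $\mathcal Z\ge e^{fK-o(K)}$.} Fix integers $m,w\ge2$. Let $\cE^\circ(r)$ be the sum of $\varphi(\bar r_J)$ over the $mK$ arcs $J$ of $\mathbb Z/K\mathbb Z$ of length at most $m$. Let $\cE'\le\cE_K$ be the part that comes from arcs that do not wrap around.

Under the law proportional to $e^{-\cE'}$, the conditional density of $r_k$ given the other coordinates is proportional to $re^{-c_0r}\prod_i(r+c_i)$. Here $1\le c_0\le m$, $c_i\ge0$, and there are at most $m^2$ factors. By monotonicity of likelihood ratios, this law lies stochastically between the gamma laws with shape and rate $(2,m)$ and $(m^2+2,1)$. So the mean of $\varphi(r_k)$ is at most $C_m$. By convexity of $\varphi$, the same is true of $\cE^\circ-\cE'$. Jensen's inequality now gives
\[
Z^\circ:=\int e^{-\cE^\circ}dr\ge e^{-C_m}Z_K\ge e^{fK-C_m}.
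\]

We next pin every $w$-th particle. The density $e^{-\cE^\circ}/Z^\circ$ is log-concave and invariant under cyclic shifts. It equals $e^{-m\sum r_k}$ times a homogeneous function of degree $mK$. Hence every $r_k$ has mean $s=1+1/m$. Let $\mathcal P$ consist of $K$ and the multiples of $w$ in $[0,K]$. It cuts the gaps into $b=\lceil K/w\rceil$ blocks.

By Pr\'ekopa's theorem, the block sums of $r/s$ have a log-concave joint density. They are positive with means at most $w$, so their joint entropy is at most $b\log(ew)$. By Jensen's inequality, their density at the mean is at least $(ew)^{-b}$. Also, $\cE^\circ(sr)=\cE^\circ(r)+mK\varphi(s)\ge\cE^\circ(r)$ whenever $\sum r_k=K$. For $\mathcal T=\{t_0<\dots<t_K:t_k=k\text{ for }k\in\mathcal P\}$, it follows that
\[
\int_{\mathcal T}e^{-\cE^\circ(t)}\prod_{k\notin\mathcal P}dt_k\ge Z^\circ s^{-K}(ew)^{-b}.
\]

Let $\mathcal T'$ be the set of vectors $t'=(1-1/w)t+u/w$, where $t\in\mathcal T$, $u_k=k$ for $k\notin\mathcal P$, and $u_k\in[k-\frac14,k+\frac14]\cap[0,K]$ for $k\in\mathcal P$. The map $(t,u)\mapsto t'$ is injective, with Jacobian $(1-1/w)^{K-b}w^{-b-1}$. By convexity and \eqref{e:cube}, $\cE'(t')\le\cE^\circ(t)+CK/w$. Thus,
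\begin{equation}\label{e:trial}
\int_{\mathcal T'}e^{-\cE'(t')}dt'\ge\exp\Big\{K\Big(f-\frac1m-\frac{C\log w}w\Big)-o(K)\Big\}.
\end{equation}
Every $t'\in\mathcal T'$ satisfies $0\le t_k'\le K$, $|t_k'-k|\le w$ and $t_k'-t_{k-1}'\ge1/(2w)$.

Finally, put $x_k=\Gamma(t_k')$, where $\Gamma$ is the piecewise linear function with $\Gamma(k)=\gamma_k$. By \eqref{e:regular}, this map has Jacobian $g_0\cdots g_K\,e^{o(K)}$. Since neighboring gaps of $\gamma$ are comparable,
\[
|x_k-\gamma_k|\le C_wg_k,\qquad\frac{x_l-x_k}{\gamma_l-\gamma_k}\ge\frac1{C_w}.
\]
We bound the three parts of $U(x)$, uniformly on $\mathcal T'$.
\begin{itemize}
\item For $l-k\le m$, the argument of $\varphi$ is $(t_l'-t_k')/(l-k)$ times a factor bounded above and below. By \eqref{e:regular}, this factor is $1+o(1)$ for all but $o(K)$ pairs. The arguments stay in a compact subset of $(0,\infty)$. So these pairs contribute at most $\cE'(t')+o(K)$.
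\item For $l-k>m$, the bound $\varphi(t)\le(t-1)^2/t$ shows that a pair contributes at most $C_w(g_k^2+g_l^2)/(\gamma_l-\gamma_k)^2$. By \eqref{e:tail} with $m-1$ in place of $m$, the total is at most $C_wK/m+o(K)$.
\item By convexity, $D_k(x_k)\le|x_k-\gamma_k|\,|Q'(x_k)-Q'(\gamma_k)|\le C_w\sum_{|l-k|\le w}\tau_l$. These terms sum to $o(K)$.
\end{itemize}
Together with \eqref{e:trial}, this gives
\[
K^{-1}\log\mathcal Z\ge f-C_w/m-C(\log w)/w-o(1).
\]
Letting $m\to\infty$ and then $w\to\infty$ proves the lower bound.

\smallskip
\emph{Step 4: domination by a product measure.} Put $r_k=(x_k-x_{k-1})/g_k$. The arguments of $\varphi$ in $U$ are the averages of $r$ over intervals, weighted by $g$. Fix $d>q$. Cut $\{1,\dots,K\}$ into blocks $B$ of $d$ consecutive indices, leaving fewer than $d$ singleton blocks at the end. Let $U_B(r)$ be the part of $U$ that comes from intervals inside $B$. Put $Z_B=\int e^{-U_B}$, and let $\mathbb M$ be the product of the laws $e^{-U_B}/Z_B$. With $\ell=\gamma_K-\gamma_0$ and $K>d$,
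\[
U\ge\sum_BU_B+\varphi\Big(\frac{x_K-x_0}\ell\Big)+D_0(x_0)+D_K(x_K).
\]

By \eqref{e:crit}, $Q'(\gamma_K)-Q'(\gamma_0)\ge2/\ell$. Hence $D_0(x_0)\ge2(x_0-\gamma_K)_+/\ell$ and $D_K(x_K)\ge2(\gamma_0-x_K)_+/\ell$. Fix $r$, write $t=(x_K-x_0)/\ell$, and integrate over $x_0$. The last three terms contribute a factor of at most $\ell(2+t)e^{-\varphi(t)}\le C\ell$. By \eqref{e:regular}, $\ell\le g_0e^{o(K)}$.

Again by \eqref{e:regular}, the weights are constant up to a factor $1+o(1)$ in all but $o(K)$ blocks. For those blocks, $e^{-U_B}\to e^{-\cE_d}$ in $L^1$, because both functions are dominated by $\prod_{k\in B}e^{-\varphi(r_k)}$. For every block, $Z_B\le Z_1^{|B|}$. Combining these facts with Step 3, we obtain, for any event $\Omega$ determined by $r$,
\begin{equation}\label{e:dom}
\mu_{Q,K}(\Omega)\le\exp\big\{K(d^{-1}\log Z_d-f)+o(K)\big\}\,\mathbb M(\Omega).
\end{equation}

\smallskip
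\emph{Step 5: concentration.} Let $S(r)$ be the statistic $S_F$ computed from the gaps $r_1,\dots,r_K$. By homogeneity and \eqref{e:regular}, $S_F(x)=S(r)+o(1)$ uniformly in $x$. Let $m_d$ be the mean of $S_F$ under the law $e^{-\cE_d}/Z_d$ on $d$ gaps. This number depends on neither $Q$ nor $K$. The blocks are independent under $\mathbb M$. So, by the law of large numbers, any $\mathbb M$-median $M$ of $S$ satisfies $|M-m_d|\le q/d+o(1)$.

The density $\varrho$ of $\mathbb M$ is $\prod_kr_k$ times a log-concave function. Therefore,
\[
\varrho\Big(\frac{r+r'}2\Big)\ge\sqrt{\varrho(r)\varrho(r')}\ \prod_k\cosh\Big(\frac12\log\frac{r_k}{r_k'}\Big).
\]
If $|S(r)-S(r')|\ge\varepsilon$, then $\sum_k\min\{1,|\log(r_k/r_k')|\}\ge c\varepsilon K$. By the Cauchy--Schwarz inequality, the product above is then at least $e^{c\varepsilon^2K}$, where $c$ depends only on $F$. Apply the Pr\'ekopa--Leindler inequality to the restrictions of $\varrho$ to $\{S\le M\}$ and $\{S\ge M+\varepsilon\}$, and likewise for the lower tail. This gives
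\[
\mathbb M(|S-M|\ge\varepsilon)\le4e^{-2c\varepsilon^2K}.
\]
The constant $c$ does not depend on $d$. So we can choose $d$ with $q/d<\varepsilon$ and $d^{-1}\log Z_d-f<c\varepsilon^2$. By \eqref{e:dom},
\begin{equation}\label{e:conc}
\sup_{Q\in\mathcal Q}\mu_{Q,K}(|S_F-m_d|>3\varepsilon)\to0 .
\end{equation}

\smallskip
\emph{Step 6: identification of the limit.} For $Q(t)=Kt^2/4$, $\mu_{Q,K}$ is the eigenvalue law of the GOE. Let $F_k$ be the summand of $S_F$ that starts at the point $x_k$. Then
\[
\E S_F=\int_\R\E\sum_kF_k\,\mathbf 1\{0\le K(x_k-t)\le1\}\,dt .
\]
By convergence to $\mathrm{Sine}_1$, the lower limit of the integrand at a bulk point $t$ is at least $\bar F$ times the semicircle density at $t$. Fatou's lemma gives $\liminf\E S_F\ge\bar F$. The same argument for $1-F$ shows that $\E S_F\to\bar F$. Hence \eqref{e:conc} forces $|m_d-\bar F|\le3\varepsilon$. Since $\varepsilon$ is arbitrary, the proposition follows from \eqref{e:conc}.
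\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abry, P., Boniece, B.~C., Didier, G. and Wendt, H. (2021), `On high-dimensional wavelet eigenanalysis', arXiv:2102.05761.

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024), `On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions', arXiv:2401.02815.

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025), `A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions', arXiv:2501.18115.

Bourgade, P., Erd\H{o}s, L. and Yau, H.-T. (2014), `Universality of general $\beta$-ensembles', \emph{Duke Math. J.} 163.

Bourgade, P. and Huang, J. (2026), `Loop equations characterize random matrix statistics', arXiv:2607.07617.

Cipolloni, G., Erd\H{o}s, L. and Henheik, J. (2026), `On a Rosenzweig--Porter-type model', arXiv:2607.02446.

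Denton, P., Parke, S., Tao, T. and Zhang, X. (2022), `Eigenvectors from eigenvalues: a survey of a basic identity in linear algebra', \emph{Bull. Amer. Math. Soc.} 59.

Erbar, M., Huesmann, M. and Lebl\'e, T. (2021), `The one-dimensional log-gas free energy has a unique minimizer', \emph{Comm. Pure Appl. Math.} 74.

Erd\H{o}s, L., Kr\"uger, T. and Schr\"oder, D. (2019), `Random matrices with slow correlation decay', \emph{Forum Math. Sigma} 7.

Landon, B., Sosoe, P. and Yau, H.-T. (2019), `Fixed energy universality of Dyson Brownian motion', \emph{Adv. Math.} 346.

Landon, B. and Yau, H.-T. (2017), `Convergence of local statistics of Dyson Brownian motion', \emph{Comm. Math. Phys.} 355.

Lebl\'e, T. and Serfaty, S. (2017), `Large deviation principle for empirical fields of log and Riesz gases', \emph{Invent. Math.} 210.

Maurey, B. (1991), `Some deviation inequalities', \emph{Geom. Funct. Anal.} 1.

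Mehta, M.~L. (2004), \emph{Random Matrices}, 3rd edn, Elsevier.

Minami, N. (1996), `Local fluctuation of the spectrum of a multidimensional Anderson tight binding model', \emph{Comm. Math. Phys.} 177.

Oganesyan, V. and Huse, D.~A. (2007), `Localization of interacting fermions at high temperature', \emph{Phys. Rev. B} 75.

Pillai, N.~S. and Yin, J. (2014), `Universality of covariance matrices', \emph{Ann. Appl. Probab.} 24.

Rosenzweig, N. and Porter, C.~E. (1960), `\,``Repulsion of energy levels'' in complex atomic spectra', \emph{Phys. Rev.} 120.

Tao, T. and Vu, V. (2012), `Random covariance matrices: universality of local statistics of eigenvalues', \emph{Ann. Probab.} 40.

Valk\'o, B. and Vir\'ag, B. (2009), `Continuum limits of random matrices and the Brownian carousel', \emph{Invent. Math.} 177.

von Soosten, P. and Warzel, S. (2018), `The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion', \emph{Electron. J. Probab.} 23.

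von Soosten, P. and Warzel, S. (2019), `Non-ergodic delocalization in the Rosenzweig--Porter model', \emph{Lett. Math. Phys.} 109.

Wegner, F. (1981), `Bounds on the density of states in disordered systems', \emph{Z. Phys. B} 44.

\endgroup
\end{document}
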